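# Transductive Rademacher Bounds without the Symmetrization Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

The transductive risk bound of El-Yaniv and Pechyony adds three terms to the empirical error: a Rademacher complexity, a symmetrization slack and a confidence term. We show that the slack can be deleted, with the other two terms reduced as well. This holds at every confidence level of 99% or more once the training and test sets exceed an absolute size, whatever their ratio. At sufficiently high confidence it holds for all sizes. The corresponding inequality between expectations is false. The proof rests on a new concentration inequality: a Lipschitz function of a random partition has optimal Gaussian tails around its mean under *independent* sampling. We also prove a contraction inequality for the resulting non-symmetric complexity, give a fully explicit bound for all parameters, and establish matching lower bounds.

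## 1. Introduction

In distribution-free transduction a fixed sample of $m+u$ points is split at random into $m$ training points and $u$ test points. The learner sees all the points and the training labels, and has to predict the test labels. Since the points are known in advance, the hypothesis space $\mathcal H$ may be adapted to them.

The basic Rademacher bound for this model is Theorem 2 of El-Yaniv and Pechyony (2009). With probability at least $1-\delta$, every $\mathbf h\in\mathcal H$ satisfies

$$\mathcal L_u(\mathbf h)\le \widehat{\mathcal L}^\gamma_m(\mathbf h)+\frac{R_{m+u}(\mathcal H)}{\gamma}+c_0Q\sqrt{\min(m,u)}+\sqrt{\frac{SQ}{2}\ln\frac1\delta}. \tag{1}$$

Here $Q=1/m+1/u$, $c_0\approx5.05$, and $S>1$ tends to one for large samples. We call the term containing $c_0$ the *slack*. It is the cost of replacing the random partition by independent multipliers, which is done in order to apply contraction and remove the unknown labels. For $m=u$ and $\delta=0.01$ the slack is almost five times the confidence term.

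We prove that

$$\mathcal L_u(\mathbf h)\le \widehat{\mathcal L}^\gamma_m(\mathbf h)+\frac{R^{\rm sk}(-\mathbf y\circ\mathcal H)}{\gamma}+\sqrt{\frac{Q}{2}\ln\frac1\delta}, \tag{2}$$

where the *skew complexity* $R^{\rm sk}(-\mathbf y\circ\mathcal H)$ is at most $R_{m+u}(\mathcal H)$ for every labeling $\mathbf y$. Inequality (2) holds if $\delta\le0.01$ and $\min(m,u)\ge k_0$. It also holds for all $m,u$ if $\delta\le\delta_0$. Both $k_0$ and $\delta_0$ are absolute constants. Some restriction on $\delta$ is necessary, because (2) can fail for every $\delta>e^{-1/\pi}$.

The source of (2) is a two-sided statement valid for all sample sizes. The largest gap between test and training loss over a class deviates from the skew complexity of the loss class by more than $t\sqrt Q/2$ with probability at most a constant times the standard Gaussian tail at $t$. This is so even though the *mean* of the gap can differ from the skew complexity by about $0.4\sqrt Q$. The reason is that the mean can be displaced only when the variance is below its maximum, and the two effects compensate in the tail.

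We do not compute $k_0$ and $\delta_0$, and our proof would give poor values. We therefore supplement (2) with explicit statements. For all $m,u,\delta$, the slack in (1) can be divided by more than twelve. If the sizes are not too unbalanced, (1) holds with $c_0=0$ for every $\delta\le1/2$.

Section 2 defines the model and the complexities. Section 3 presents the concentration inequality. Section 4 derives the risk bounds and shows that they are sharp, and Section 5 applies them to specific hypothesis spaces. The longer proofs are in Appendices A–C.

### 1.1 Related Work

The multipliers that define $R^{\rm sk}$ were suggested in Remark 6 of El-Yaniv and Pechyony (2009), and set aside there for lack of a contraction inequality. We show that contraction fails for them in general, but holds for monotone maps. This suffices for the margin loss.

The closest later work is by Tolstikhin, Zhivotovskiy, and Blanchard (2015), who treat $m=u$ and announce an extension to unequal sizes. Their Theorem 5 is a risk bound without slack, in terms of a permutational complexity that dominates the expected gap. Their Theorem 3 passes from permutations to independent signs, at the cost of an additive $O(m^{-1/2})$ or a factor $1+O(m^{-1/2})$. They show that these orders cannot be improved in expectation. Our Lemma 4 extends their coupling to all sizes and to general multipliers. Our main result shows that the cost need not be paid in a high-probability bound.

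Tolstikhin, Blanchard, and Kloft (2014), Yang (2023, 2026), and Maillard and Saumard (2026) prove variance-sensitive concentration inequalities for suprema under sampling without replacement or exchangeable weights. These are centered at the mean of the supremum, or at its larger mean under sampling with replacement. They can be better than (1) and (2) for classes of small variance. They do not give (2), whose center may lie below the mean.

Gaussian tails with the correct polynomial factor are known for bounded sums and martingales *around their own mean* (Talagrand, 1995; Pinelis, 2006). Our Lemma 3 uses the induction on the Gaussian tail function from Bobkov, Götze, and Houdré (2001). Its one-step estimate is in the spirit of the refinement of Hoeffding's lemma by Kearns and Saul (1998).

## 2. Definitions

### 2.1 Learning Model

Let $m,u\ge1$. Throughout we write

$$n=m+u,\qquad k=\min(m,u),\qquad w=\max(m,u),\qquad \nu=\frac{mu}{n}=\frac1Q,\qquad S=\frac{nw}{(n-\frac12)(w-\frac12)}.$$

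Note that $k/2\le\nu\le k$. The standard Gaussian upper tail is denoted by $\bar\Phi$.

The points are indexed by $[n]=\{1,\dots,n\}$ and have fixed labels $\mathbf y\in\{\pm1\}^n$. The test set $Z$ is a uniformly random $u$-subset of $[n]$. For $\mathbf v\in\mathbb R^n$ and $\mathcal V\subset\mathbb R^n$ let

$$\mathbf T(\mathbf v)=\frac1u\sum_{i\in Z}v_i,\qquad \mathbf H(\mathbf v)=\frac1m\sum_{i\notin Z}v_i,\qquad \Delta(\mathcal V)=\sup_{\mathbf v\in\mathcal V}\,[\mathbf T(\mathbf v)-\mathbf H(\mathbf v)].$$

All sets of vectors are nonempty, bounded and independent of $Z$. The symbol $\circ$ denotes the coordinatewise product.

A hypothesis is a vector $\mathbf h\in\mathbb R^n$. It errs on point $i$ if $y_ih_i\le0$, and $\mathcal L_u(\mathbf h)$ is its fraction of errors on $Z$. For $\gamma>0$, its margin loss at $i$ is $\min\{1,(1-y_ih_i/\gamma)_+\}$. The training and test averages of this loss are $\widehat{\mathcal L}_m^\gamma(\mathbf h)$ and $\mathcal L_u^\gamma(\mathbf h)$.

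### 2.2 Skew Rademacher Complexity

Let $\sigma_1,\dots,\sigma_n$ be independent, equal to each of $\pm1$ with probability $p$, and zero otherwise. The complexity in (1) is $R_{m+u}(\mathcal V)=R_{m+u}(\mathcal V,mu/n^2)$, where

$$R_{m+u}(\mathcal V,p)=Q\,\mathbf E\sup_{\mathbf v\in\mathcal V}\langle\boldsymbol\sigma,\mathbf v\rangle .$$

**Definition 1 (Skew complexity).** *Let $Y\subseteq[n]$ contain each index independently with probability $u/n$. Put $\zeta_i=1/u$ for $i\in Y$ and $\zeta_i=-1/m$ for $i\notin Y$. The skew complexity of $\mathcal V$ is*

$$R^{\rm sk}(\mathcal V)=\mathbf E\sup_{\mathbf v\in\mathcal V}\langle\boldsymbol\zeta,\mathbf v\rangle .$$

Each $\zeta_i$ has mean zero and variance $1/(mu)$, and its two values differ by $Q$.

**Lemma 1.** *For every $\mathcal V$ and every $\mathbf s\in\{\pm1\}^n$,*

$$R^{\rm sk}(\mathbf s\circ\mathcal V)\le\frac wn\,R_{m+u}\Big(\mathcal V,\frac kn\Big)\le R_{m+u}(\mathcal V).$$

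**Proof.** Let $\sigma_i$ have parameter $k/n$. The multipliers of the middle expression are $\sigma_i/k$. The conditional expectation of $\sigma_i/k$ given $1\{\sigma_i=1\}$ equals $1/k$ with probability $k/n$, and $-1/w$ otherwise. Conditioning on $1\{\sigma_i=-1\}$ gives the reflected law. One of these two laws is that of $s_i\zeta_i$, so Jensen's inequality proves the first claim.

Next let $\chi_i$ be independent Bernoulli variables of mean $w/n$. The variables $Q\sigma_i\chi_i$ are the multipliers of $R_{m+u}(\mathcal V)$, and their conditional means given $\boldsymbol\sigma$ are $\sigma_i/k$. Jensen's inequality proves the second claim. $\square$

**Remark 1.** The two complexities can have different orders. Take $u=m^2$, and let $\mathcal V$ consist of the indicators of all sets of size at most $m$. Then $R^{\rm sk}(\mathcal V)\le1/m$. On the other hand, with $N_+\sim{\rm Bin}(n,\nu/n)$,

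$$R_{m+u}(\mathcal V)=Q\,\mathbf E\min(N_+,m)\ge1-\sqrt Q/2.$$

## 3. Concentration over Partitions around the Independent Mean

A real function $F$ on subsets of $[n]$ is *1-Lipschitz* if adding one element changes its value by at most one. The means $\mathbf EF(Z)$ and $\mathbf EF(Y)$ can differ by order $\sqrt\nu$, as the function $F(A)=-\big||A|-u\big|$ shows. Shifting a Gaussian tail bound by this amount would multiply it by $e^{\Theta(t)}$. The next theorem avoids that loss.

**Theorem 1.** *There are absolute constants $C\ge2$ and $k_0$ such that the following holds for all $m,u$ and every 1-Lipschitz $F$.*

*(a) For all $t\ge0$,*
$$\mathbf P\{F(Z)-\mathbf EF(Y)\ge t\sqrt\nu\}\le C\,\bar\Phi(t).$$

*(b) If $k\ge k_0$ and $t\ge3$, the same probability is at most $e^{-t^2/2}$.*

The proof has two ingredients. To state them, consider a filtration $(\mathcal F_i)_{i=0}^k$ on a finite probability space, deterministic numbers $c_i\in(0,1]$, and $\mathcal F_i$-measurable variables $g_i\in[-1,1]$. Put $D_i=1-{\rm Var}(g_i\mid\mathcal F_{i-1})$ and

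$$M=\sum_{i=1}^kc_i\big(g_i-\mathbf E[g_i\mid\mathcal F_{i-1}]\big),\qquad \Sigma=\sum_{i=1}^kc_i^2,\qquad \mathcal D=\sum_{i=1}^kc_i^2D_i. \tag{3}$$

Thus $\Sigma$ is the variance allowed by the Hoeffding–Azuma inequality, and the random *deficit* $\mathcal D$ is the part of it that is not used.

The first lemma says that the change of center is controlled by the deficit. It is proved in Appendix A.

**Lemma 2.** *For each $\epsilon>0$ there is a constant $K_\epsilon$ with the following property. For all $m,u$ and every 1-Lipschitz $F$, there is a martingale of the form (3), on a space carrying $Z$, such that $\Sigma\le\nu+K_\epsilon$ and, at every sample point,*

$$|F(Z)-\mathbf EF(Y)-M|\le(1+\epsilon)\sqrt{\mathcal D}+K_\epsilon .$$

The second lemma says that a perturbation of this form costs only a constant factor in the tail. It is proved in Appendix B.

**Lemma 3.** *There is an absolute constant $\eta\in(0,1)$ such that every martingale of the form (3) satisfies, for all $K\ge1$ and $y\ge0$,*

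$$\mathbf P\big\{M+K\sqrt{1+\mathcal D}\ge y\big\}\le\frac{\bar\Phi\big(y/\sqrt{\Sigma+1/\eta}\big)}{\bar\Phi(K/\sqrt\eta)} .$$

Appendix C deduces Theorem 1 from these lemmas.

## 4. Uniform Error Bounds

We first bound $\Delta(\mathcal V)$ for a general set of vectors. We then prove a contraction inequality and apply both results to the margin loss.

### 4.1 Concentration for a Set of Vectors

We begin with the exact cost of symmetrization in expectation. For $N_+\sim{\rm Bin}(n,\nu/n)$ define

$$b=\mathbf P\{|Y|=u\},\qquad b'=Q\,\mathbf E\big[(N_+-u)_++(N_+-m)_+\big].$$

Let $\mathcal V_u$ be the set of indicators of all $u$-subsets of $[n]$. Note that $\Delta(\mathcal V_u)=1$ for every partition.

**Lemma 4.** *For every $\mathcal V$,*

$$(1-b)\,\mathbf E\Delta(\mathcal V)\le R^{\rm sk}(\mathcal V),\qquad (1-b')\,\mathbf E\Delta(\mathcal V)\le R_{m+u}(\mathcal V).$$

*Both are equalities for $\mathcal V=\mathcal V_u$. Moreover,*

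$$b\le\sqrt{Q/(2\pi)},\qquad b'\le2\sqrt Q\,e^{-k^3/(4n^2)}.$$

**Proof.** Let $\boldsymbol\omega$ be an exchangeable random vector with mean zero, and let $\kappa\ge0$ be the expected sum of its $u$ largest coordinates. Let $Z$ index these coordinates, with ties broken uniformly at random. Then $Z$ is uniform. By symmetry, $\mathbf E[\omega_i\mid Z]$ equals $\kappa/u$ on $Z$ and $-\kappa/m$ off $Z$. Jensen's inequality gives

$$\kappa\,\mathbf E\Delta(\mathcal V)\le\mathbf E\sup_{\mathbf v\in\mathcal V}\langle\boldsymbol\omega,\mathbf v\rangle,$$

and both sides equal $\kappa$ for $\mathcal V_u$.

For $\boldsymbol\omega=\boldsymbol\zeta$, the sum of the $u$ largest coordinates is $1-Q(u-|Y|)_+$. De Moivre's formula for the binomial mean deviation gives $\mathbf E(u-|Y|)_+=\nu b$. Hence $\kappa=1-b$.

For $\boldsymbol\omega=Q\boldsymbol\sigma$, let $N_\pm$ count the indices with $\sigma_i=\pm1$. The sum is then $Q[N_+-(N_+-u)_+-(N_--m)_+]$. Hence $\kappa=1-b'$.

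The bound on $b$ is Stirling's estimate $\binom nu(u/n)^u(m/n)^m\le\sqrt{n/(2\pi mu)}$. For $b'$, the Cauchy–Schwarz and Bernstein inequalities give

$$\mathbf E(N_+-k)_+\le\sqrt{\nu\,\mathbf P\{N_+\ge k\}}\le\sqrt\nu\,e^{-(k-\nu)^2/(4k)},$$

and $k-\nu=k^2/n$. $\square$

Let $\delta_0=e^{-C^2/(4\pi)}$, with $C$ from Theorem 1. We call $(m,u,\delta)$ *admissible* if either $\delta\le0.01$ and $k\ge k_0$, or $\delta\le\delta_0$.

**Theorem 2.** *Let $\mathcal V\subseteq[B_1,B_2]^n$, $B=B_2-B_1>0$ and $\delta\in(0,1)$.*

*(a) For all $m,u$, all $t\ge0$ and either choice of sign,*
$$\mathbf P\Big\{\pm\big(\Delta(\mathcal V)-R^{\rm sk}(\mathcal V)\big)\ge\tfrac12Bt\sqrt Q\Big\}\le C\,\bar\Phi(t).$$

*(b) If $(m,u,\delta)$ is admissible, then with probability at least $1-\delta$,*
$$\Delta(\mathcal V)\le R^{\rm sk}(\mathcal V)+B\sqrt{\frac Q2\ln\frac1\delta}.$$

*(c) For all $m,u,\delta$, with probability at least $1-\delta$,*
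$$\Delta(\mathcal V)\le R^{\rm sk}(\mathcal V)+b\min\Big\{B,\frac{R^{\rm sk}(\mathcal V)}{1-b}\Big\}+B\sqrt{\frac{SQ}2\ln\frac1\delta}.$$

*(d) If $k^3\ge8n^2\ln(6n)$ and $\delta\le1/2$, then with probability at least $1-\delta$,*
$$\Delta(\mathcal V)\le R_{m+u}(\mathcal V)+B\sqrt{\frac{SQ}2\ln\frac1\delta}.$$

**Proof.** Adding a constant to all coordinates changes neither $\Delta$ nor the complexities. We may thus assume $\mathcal V\subseteq[-B/2,B/2]^n$. The function

$$F(A)=\frac2B\sup_{\mathbf v\in\mathcal V}\sum_{i=1}^n\Big(1\{i\in A\}-\frac un\Big)v_i$$

is 1-Lipschitz, with $\Delta(\mathcal V)=\frac{BQ}2F(Z)$ and $R^{\rm sk}(\mathcal V)=\frac{BQ}2\mathbf EF(Y)$. Theorem 1(a), applied to $\pm F$, gives (a).

For (b) take $t=\sqrt{2\ln(1/\delta)}$. In the first admissible case $t\ge3$, and Theorem 1(b) applies. In the second case $t\ge C/\sqrt{2\pi}$, so $C\bar\Phi(t)\le Ce^{-t^2/2}/(t\sqrt{2\pi})\le\delta$.

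For (c) and (d) we use the following inequality of El-Yaniv and Pechyony (2009, Lemma 10 and display (50)). If exchanging a training point with a test point changes $f(Z)$ by at most $\beta$, then

$$\mathbf P\{f-\mathbf Ef>x\}\le\exp\Big(-\frac{2x^2}{\beta^2\Sigma_0}\Big),\qquad \Sigma_0=w^2\sum_{j=w}^{n-1}\frac1{j^2}.$$

Telescoping gives $w^2\sum_{j=w}^{n-1}(j^2-\frac14)^{-1}=S\nu$, so $\Sigma_0\le(1-\frac1{4n^2})S\nu$. Take $f=\Delta(\mathcal V)$ and $\beta=BQ$. With probability at least $1-\delta$,

$$\Delta(\mathcal V)\le\mathbf E\Delta(\mathcal V)+\Big(1-\frac1{8n^2}\Big)B\sqrt{\frac{SQ}2\ln\frac1\delta}. \tag{4}$$

Since $\Delta(\mathcal V)\le B$, Lemma 4 now gives (c). It also gives $\mathbf E\Delta(\mathcal V)\le R_{m+u}(\mathcal V)+b'B$. Under the hypotheses of (d),

$$b'\le\frac{\sqrt Q}{18n^2}\le\frac1{8n^2}\sqrt{\frac{SQ}2\ln\frac1\delta},$$

so (d) follows from (4). $\square$

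### 4.2 Contraction of the Skew Complexity

The usual contraction principle is false for $R^{\rm sk}$. In Remark 1 we have $R^{\rm sk}(\mathcal V)\to0$, whereas $R^{\rm sk}(-\mathcal V)=\mathbf E\min(n-|Y|,m)/m\to1$. For monotone maps, the coordinatewise argument of Meir and Zhang (2003) can be carried out without symmetry.

**Lemma 5.** *Let $\phi_1,\dots,\phi_n$ be nondecreasing and $\Lambda$-Lipschitz. Then*

$$R^{\rm sk}\big(\{(\phi_i(v_i))_{i\le n}:\mathbf v\in\mathcal V\}\big)\le\Lambda\,R^{\rm sk}(\mathcal V).$$

**Proof.** Assume $\Lambda=1$. We replace the $\phi_i$ by the identity one at a time. Condition on all multipliers except $\zeta_i$, and let $c(\mathbf v)$ be their contribution. Then

$$\mathbf E_{\zeta_i}\sup_{\mathbf v}[c(\mathbf v)+\zeta_i\phi_i(v_i)]=\sup_{\mathbf v,\mathbf v'}\Big[\frac unc(\mathbf v)+\frac mnc(\mathbf v')+\frac{\phi_i(v_i)-\phi_i(v_i')}n\Big].$$

Let $A$ be the value of the right side when $\phi_i$ is the identity. Taking $\mathbf v=\mathbf v'$ shows that $A\ge\sup c$. If $v_i\ge v_i'$, the bracket is at most $A$ by the Lipschitz property. If $v_i<v_i'$, it is at most $\sup c$ by monotonicity. $\square$

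### 4.3 Risk Bound and its Sharpness

The margin loss at $i$ takes values in $[0,1]$ and is a nondecreasing $(1/\gamma)$-Lipschitz function of $-y_ih_i$. Theorem 2 and Lemma 5 therefore give our main result.

**Theorem 3.** *Fix $\gamma>0$ and a hypothesis space $\mathcal H$, which may depend on the unlabeled full sample. With probability at least $1-\delta$, all $\mathbf h\in\mathcal H$ satisfy*

$$\mathcal L_u(\mathbf h)\le\mathcal L_u^\gamma(\mathbf h)\le\widehat{\mathcal L}_m^\gamma(\mathbf h)+\frac{R^{\rm sk}(-\mathbf y\circ\mathcal H)}\gamma+\varepsilon.$$

*For admissible $(m,u,\delta)$ one may take $\varepsilon=\sqrt{\frac Q2\ln\frac1\delta}$. For all $m,u$ and $\delta\in(0,1)$ one may take*

$$\varepsilon=\min\bigg\{\frac{\sqrt Q}2\,\bar\Phi^{-1}\Big(\frac\delta C\Big),\ \ \sqrt{\frac Q{2\pi}}+\sqrt{\frac{SQ}2\ln\frac1\delta}\bigg\}. \tag{5}$$

By Lemma 1, the complexity can be replaced by the label-free quantity $\frac wnR_{m+u}(\mathcal H,k/n)$, or by the larger $R_{m+u}(\mathcal H)$. Since $c_0Q\sqrt k>12\sqrt{Q/(2\pi)}$, Theorem 3 is strictly stronger than (1) for all values of the parameters. In addition, Theorem 2(d) and the contraction lemma of El-Yaniv and Pechyony (2009, Lemma 5) give (1) with $c_0=0$ whenever $k^3\ge8n^2\ln(6n)$ and $\delta\le1/2$.

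We now show in what sense the result is sharp. It suffices to consider sets $\mathcal V\subseteq\{0,1\}^n$. Indeed, take $\mathbf y=\mathbf 1$ and $\mathcal H=\{\gamma(\mathbf 1-\mathbf v):\mathbf v\in\mathcal V\}$. Then $\sup_{\mathbf h}(\mathcal L_u-\widehat{\mathcal L}_m^\gamma)=\Delta(\mathcal V)$, and the complexity term of Theorem 3 equals $R^{\rm sk}(\mathcal V)$.

*The complexity term.* By the lower tail in Theorem 2(a), any number that bounds $\Delta(\mathcal V)$ with probability at least $1/2$ is at least $R^{\rm sk}(\mathcal V)-O(\sqrt Q)$. This holds for each individual $\mathcal V$. Remark 1 shows that $R_{m+u}$ does not have this property.

*The tail.* Let $\mathcal V$ consist of the indicator of one set of size $\lfloor n/2\rfloor$. Both complexities vanish, and $\Delta(\mathcal V)$ is a centered and rescaled hypergeometric variable. As $k\to\infty$ it is asymptotically normal with variance $Q/4$. The probability in Theorem 2(a) thus tends to $\bar\Phi(t)$, so only the constant $C$ can be improved.

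*The restriction on $\delta$.* By Lemma 4, $\Delta(\mathcal V_u)=R^{\rm sk}(\mathcal V_u)+b$ for every partition, and $b\sim\sqrt{Q/(2\pi)}$ as $k\to\infty$. Hence, for each fixed $\delta>e^{-1/\pi}\approx0.73$, inequality (2) fails with probability one for large $k$. The same threshold applies to (1) with $c_0=0$. To see this, fix a large $u$ and let $m\to\infty$. Then $Q\to1/u$, $S\to1$ and $b'\to e^{-u}u^u/u!\sim(2\pi u)^{-1/2}$.

## 5. Applications: Explicit Complexity Bounds

El-Yaniv and Pechyony analyze graph-based algorithms by writing their output as $\mathbf h=U\boldsymbol\alpha$, with a matrix $U$ that depends only on the unlabeled sample. If $\|\boldsymbol\alpha\|_2\le\mu_1$, then for every labeling

$$R^{\rm sk}(-\mathbf y\circ\mathcal H)\le\mu_1\,\mathbf E\|U^T(\mathbf y\circ\boldsymbol\zeta)\|_2\le\frac{\mu_1\|U\|_{\rm Fro}}{\sqrt{mu}}.$$

If $U$ is positive semidefinite and $\boldsymbol\alpha^TU\boldsymbol\alpha\le\mu_2^2$, the same computation with $U^{1/2}$ gives $\mu_2\sqrt{{\rm trace}(U)/(mu)}$. These expressions are smaller than their bounds (22) and (25) by a factor $\sqrt2$, for all $m$ and $u$.

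For example, the spectral graph transducer with $r$ eigenvectors has $\mu_1^2=n$ and $\|U\|^2_{\rm Fro}=r$. For admissible parameters its risk bound becomes

$$\mathcal L_u(\mathbf h)\le\widehat{\mathcal L}_m^\gamma(\mathbf h)+\frac{\sqrt{rQ}}\gamma+\sqrt{\frac Q2\ln\frac1\delta}.$$

Next let $\mathcal H$ consist of the mixtures $\sum_jq_j\mathbf h_j$ of finitely many base hypotheses with $D(\mathbf q\|\mathbf p)\le A$, and put $H=\max_j\|\mathbf h_j\|_2$. The variational formula for relative entropy, Jensen's inequality and Hoeffding's lemma give

$$R^{\rm sk}(-\mathbf y\circ\mathcal H)\le\inf_{\lambda>0}\Big(\frac A\lambda+\frac{\lambda Q^2H^2}8\Big)=QH\sqrt{A/2}.$$

This is half of the complexity estimate behind their PAC-Bayesian Theorem 4.

## 6. Concluding Remarks

Passing from a random partition to independent multipliers has an unavoidable cost in expectation, which Lemma 4 determines exactly. In the tail the cost is only a constant factor in probability, and the polynomial factor of the Gaussian tail absorbs it.

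It remains open whether (2) holds for all sample sizes and all $\delta\le1/2$. Good numerical values of $C$ and $k_0$ would also be useful.

## Appendix A. Proof of Lemma 2

Passing to complements if necessary, we assume $u=k\le n/2$. It suffices to treat small $\epsilon$, say $\epsilon\le1/20$, and to obtain the factor $1+O(\epsilon)$. Constants in $O(\cdot)$ are absolute, and $K$ denotes constants depending only on $\epsilon$.

For every value of $Z$,

$$|F(Z)-\mathbf EF(Y)|\le\mathbf E_Y|Z\triangle Y|=2\nu. \tag{6}$$

If $k<\epsilon^{-2}$, we can therefore take $g_i=0$ and $c_i=1$. From now on let $k\ge\epsilon^{-2}$.

Draw the elements $x_1,\dots,x_k$ of $Z$ in random order. Let $P_i=\{x_1,\dots,x_i\}$, and let $\mathcal F_i$ be generated by the first $i$ draws. We will average $F$ over random completions of $P_i$. The size of the completed set will start close to $|Y|$ and end close to $k$.

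*Step 1: A one-point identity.* For $P\subseteq[n]$ and an integer $0\le r\le n-|P|$, let $f_P(r)=\mathbf EF(P\cup R)$, where $R$ is a uniform $r$-subset of $P^c$. Extend $f_P$ by linear interpolation. It is 1-Lipschitz.

Let $N=|P^c|$. For $x\notin P$ and $0\le r<N$ put

$$a_r(x)=\mathbf E\big[F(P\cup R\cup\{x\})-F(P\cup R)\,\big|\,x\notin R\big],\qquad \alpha_r=f_P(r+1)-f_P(r),$$

and set $a_N=\alpha_N=0$. Then $|a_r(x)|\le1$, and the average of $a_r(x)$ over $x\in P^c$ is $\alpha_r$. Since $x\in R$ with probability $r/N$, we have for $0\le r\le N$

$$f_{P\cup\{x\}}\Big(r-\frac rN\Big)=\mathbf EF(P\cup R\cup\{x\})=f_P(r)+\Big(1-\frac rN\Big)a_r(x). \tag{7}$$

*Step 2: The interpolation.* For $0\le i\le k$ let

$$N_i=n-i+1,\qquad \theta_i=\frac{n(k-i)}{k(n-i)}.$$

Then $\theta_0=1$, $\theta_k=0$, $\theta_i\le2(k-i)/k$, and for $i\ge1$

$$d_i:=\theta_{i-1}-\theta_i=\frac{(n-k)^2}{\nu N_i(N_i-1)}\le\frac2k .$$

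We use two independent auxiliary variables. They are independent of the draws, and $\mathbf E'$ and $\mathbf P'$ refer to them alone. The first is $J$, the truncation of $|Y|-k$ to $[-\epsilon k,\epsilon k]$. The second is $\Xi$, with density $\frac\epsilon2e^{-\epsilon|x|}$. The inequality $(x-a)_+\le x^2/(4a)$ gives the middle estimate in

$$\mathbf E'J^2\le\nu,\qquad \mathbf E'\big|J-(|Y|-k)\big|\le1/\epsilon,\qquad \mathbf E'|\Xi|=1/\epsilon. \tag{8}$$

Put $\ell_i=k-i+\theta_iJ$ and $r_i=\lfloor\ell_i+\Xi\rfloor$. Let $\bar r_i$ be the truncation of $r_i$ to $[0,N_i]$, and define

$$W_i=\mathbf E'f_{P_i}\big(\bar r_i-\bar r_i/N_i\big).$$

Since $k-i\le N_i/2$, we have $|\theta_iJ|\le2\epsilon(k-i)\le\epsilon N_i$. Therefore $(k-i)/2\le\ell_i\le N_i$ and $|\bar r_i-\ell_i|\le|\Xi|+1$. As $\ell_0=k+J$, $\ell_k=0$ and $\mathbf EF(Y)=\mathbf Ef_\emptyset(|Y|)$, it follows from (8) that

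$$|W_0-\mathbf EF(Y)|+|W_k-F(Z)|\le K. \tag{9}$$

*Step 3: The martingale part.* Fix $i\ge1$, and use the notation of Step 1 with $P=P_{i-1}$ and $N=N_i$. By (7),

$$W_i=\mathbf E'f_P(\bar r_i)+c_ig_i,\qquad c_i=\mathbf E'\Big(1-\frac{\bar r_i}N\Big),\qquad g_i=\frac1{c_i}\mathbf E'\Big[\Big(1-\frac{\bar r_i}N\Big)a_{\bar r_i}(x_i)\Big].$$

The number $c_i\in(0,1]$ is deterministic, and $|g_i|\le1$. These define the martingale $M$ in (3).

By (8), $\mathbf E'\bar r_i=k-i+O(1/\epsilon)$, so $c_i=(n-k+O(1/\epsilon))/N_i$. We also have $\sum_{i=1}^kN_i^{-2}\le\frac1{n-k}-\frac1n$, $\nu\le n-k$ and $n-k\ge\epsilon^{-2}$. Consequently

$$\Sigma\le\nu+K,\qquad c_i=(1+O(\epsilon))\frac{n-k}{N_i},\qquad \nu d_i=(1+O(\epsilon))c_i^2. \tag{10}$$

Given $\mathcal F_{i-1}$, the variable $g_i$ is a convex combination of the variables $a_r(x_i)$, whose variances are at most $1-\alpha_r^2$. Convexity of the variance gives

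$$c_iD_i\ge\mathbf E'\big[(1-\bar r_i/N)\,\alpha_{\bar r_i}^2\big].$$

Let $\beta=1-(n-k)/N\le1/2$, and let $I$ be the set of integers $r\ge0$ with $|r/N-\beta|\le3\epsilon$. Put $e_r=|\alpha_r|$ for $r\in I$, and $e_r=0$ for all other integers. The last display and (10) give

$$\mathbf E'e_{r_i}^2\le\frac{c_iD_i}{1-\beta-3\epsilon}\le(1+O(\epsilon))D_i. \tag{11}$$

*Step 4: The drift.* Write $\psi(r)=r+1-r/N$. Averaging (7) over $x$ yields

$$\mathbf E[W_i\mid\mathcal F_{i-1}]-W_{i-1}=\mathbf E'\Big[f_P(\psi(\bar r_i))-f_P\Big(\bar r_{i-1}-\frac{\bar r_{i-1}}{N+1}\Big)\Big]. \tag{12}$$

We have $\ell_{i-1}=\ell_i+1+d_iJ$ and $|d_iJ|\le2\epsilon$. Hence $r_{i-1}=r_i+1+j$ for a random $j\in\{-1,0,1\}$. In particular, the two arguments of $f_P$ in (12) differ by at most $3$.

Let $\mathcal G_i$ be the event that $r_i-1,r_i,r_i+1\in I$. Outside this event, either $\Xi<1-(k-i)/2$ or $|\Xi|>2\epsilon N_i-3$. Thus $\sum_i\mathbf P'(\mathcal G_i^c)\le K$.

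On $\mathcal G_i$ neither $r_i$ nor $r_{i-1}$ is truncated, and the second argument in (12) is within $1/N$ of $\psi(r_i+j)$. It remains to bound $|f_P(\psi(r_i))-f_P(\psi(r_i+j))|$ on this event. It vanishes if $j=0$. If $j\ne0$ and $r=\min(r_i,r_i+j)$, it equals

$$\Big|\frac rN\alpha_r+\Big(1-\frac{r+1}N\Big)\alpha_{r+1}\Big|\le(\beta+3\epsilon)e_r+(1-\beta+3\epsilon)e_{r+1}. \tag{13}$$

Fix $J$ and $r$. The event $\{j\ne0,\ \min(r_i,r_i+j)=r\}$ confines $\ell_i+\Xi$ to a subinterval of $[r,r+2]$ of length $d_i|J|$. The density of $\Xi$ varies by a factor of at most $e^{2\epsilon}$ on an interval of length two. The conditional probability of the event is therefore at most

$$e^{2\epsilon}d_i|J|\,\min\big\{\mathbf P'(r_i=r\mid J),\ \mathbf P'(r_i=r+1\mid J)\big\}.$$

Multiply this by the right side of (13), sum over $r$, and average over $J$. By the Cauchy–Schwarz inequality, (8) and (11), the result is at most

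$$(1+6\epsilon)e^{2\epsilon}d_i\,\mathbf E'\big[|J|e_{r_i}\big]\le(1+O(\epsilon))\,d_i\sqrt{\nu D_i}.$$

We have shown that

$$\big|\mathbf E[W_i\mid\mathcal F_{i-1}]-W_{i-1}\big|\le3\mathbf P'(\mathcal G_i^c)+\frac1{N_i}+(1+O(\epsilon))\,d_i\sqrt{\nu D_i}.$$

Now $\sum_{i=1}^k1/N_i\le1$ and $\sum_{i=1}^kd_i=1$. Summing over $i$, and using Jensen's inequality and (10), we obtain

$$|W_k-W_0-M|\le K+(1+O(\epsilon))\Big(\sum_i\nu d_iD_i\Big)^{1/2}\le K+(1+O(\epsilon))\sqrt{\mathcal D}.$$

Together with (9), this proves the lemma. $\square$

## Appendix B. Proof of Lemma 3

We first compare one increment with a Gaussian variable whose variance is reduced by a fixed fraction of the deficit.

**Lemma 6.** *There is an absolute constant $\eta\in(0,1/10]$ with the following property. Let $g\in[-1,1]$ be a random variable, $\xi=g-\mathbf Eg$, $D=1-\mathbf E\xi^2$ and $G\sim N(0,1-\eta D)$. If $z>0$ and $0\le\rho\le\eta\min(1,z^2)$, then*

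$$\mathbf Ee^{z\xi-\rho\xi^2/2}\le\mathbf Ee^{zG-\rho G^2/2}. \tag{14}$$

**Proof.** Put $\mu=\mathbf Eg$ and $q=1-\mathbf Eg^2$, so that $D=q+\mu^2$. Since $|\mathbf Eg^3-\mu|\le q$ and $|\xi|\le1+|\mu|$,

$$\mathbf E\xi^3=\mathbf Eg^3-3\mu(1-q)+2\mu^3\le2\sqrt D+4D,$$
$$\mathbf E\xi^4\le(1+\sqrt D)^2(1-D)\le1+2\sqrt D.$$

*Small $z$.* Let $z\le1$, and expand $e^{zx-\rho x^2/2}$ in powers of $x$. The coefficients of degrees $j=2,3,4$ are

$$\frac{z^2-\rho}2,\qquad\frac{z^3-3z\rho}6,\qquad\frac{z^4-6z^2\rho+3\rho^2}{24}.$$

They are positive and equal to $(1+O(\eta))z^j/j!$. For every $j$, the coefficient of degree $j$ has modulus at most $z^j$ times that of $e^{x+x^2/4}$. The terms of degree at least five therefore contribute $O(z^5)$ to either side of (14).

We have $\mathbf EG^2-\mathbf E\xi^2=(1-\eta)D$, $\mathbf EG^3=0$ and $\mathbf EG^4\ge3-6\eta$. Hence the right side of (14) minus the left side is at least

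$$z^2\Big[\frac D2-\frac{z\sqrt D}3+\frac{z^2}{12}-O(\eta+z)\,(D+z^2)\Big].$$

The first three terms are a positive definite quadratic form in $(\sqrt D,z)$, because $\frac12\cdot\frac1{12}>\frac1{36}$. So there is an absolute $z_0>0$ such that (14) holds whenever $z\le z_0$ and $\eta\le z_0$.

*Large $z$.* Let $z\ge z_0$. By convexity,

$$\ln\mathbf Ee^{z\xi-\rho\xi^2/2}\le\ln\mathbf Ee^{z\xi}\le h(z,\mu):=\ln(\cosh z+\mu\sinh z)-z\mu.$$

Both $h$ and $\partial_zh$ vanish at $z=0$. Moreover,

$$\partial_z^2h=1-\Big(\frac{\sinh z+\mu\cosh z}{\cosh z+\mu\sinh z}\Big)^2$$

is less than one except at no more than one value of $z$. Thus $h(z,\mu)<z^2/2$ for all $z>0$ and $|\mu|\le1$. Also $h\le2z$. By compactness, there is an absolute $\eta_1>0$ such that $h\le(1-\eta_1)z^2/2$ for all $z\ge z_0$ and $|\mu|\le1$.

With $s=1-\eta D$, the logarithm of the right side of (14) is

$$\frac{z^2s}{2(1+\rho s)}-\frac12\ln(1+\rho s)\ge(1-3\eta)\frac{z^2}2.$$

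It suffices to take $\eta=\min(1/10,z_0,\eta_1/3)$. $\square$

**Proof of Lemma 3.** Let $\xi_i=g_i-\mathbf E[g_i\mid\mathcal F_{i-1}]$, $M_i=\sum_{j\le i}c_j\xi_j$ and $A=K/\sqrt\eta$. Define

$$\tau_i=\frac1\eta+\sum_{j>i}c_j^2+\eta\sum_{j\le i}c_j^2D_j.$$

For $i\ge1$ the variable $\tau_i$ is $\mathcal F_{i-1}$-measurable, and $\tau_{i-1}=\tau_i+c_i^2(1-\eta D_i)$.

Let $T$ be the first $i\ge0$ with $y-M_i\le A\sqrt{\tau_i}$, and $T=\infty$ if there is none. Since $A\sqrt{\tau_k}\ge K\sqrt{1+\mathcal D}$, the event in the lemma implies $T\le k$.

Condition on $\mathcal F_{i-1}$, and suppose that $T\ge i$. For any $x\ge y-M_{i-1}$ we have $x\ge\sqrt{\tau_i/\eta}$. The numbers $z=c_ix/\tau_i$ and $\rho=c_i^2/\tau_i$ therefore satisfy $\rho\le\eta\min(1,z^2)$. Let $p_\tau$ be the density of $N(0,\tau)$. Since $p_{\tau_i}(x-c_iv)=p_{\tau_i}(x)e^{zv-\rho v^2/2}$, Lemma 6 gives

$$\mathbf E[p_{\tau_i}(x-c_i\xi_i)\mid\mathcal F_{i-1}]\le\mathbf E_G\,p_{\tau_i}(x-c_iG)=p_{\tau_{i-1}}(x).$$

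Integrate over $x\ge y-M_{i-1}$. This shows that $\bar\Phi\big((y-M_i)/\sqrt{\tau_i}\big)$, stopped at $T$, is a nonnegative supermartingale. It starts at $\bar\Phi(y/\sqrt{\Sigma+1/\eta})$, and on $\{T\le k\}$ its final value is at least $\bar\Phi(A)$. Markov's inequality completes the proof. $\square$

## Appendix C. Proof of Theorem 1

**Part (a).** By (6) and $C\ge2$, we may assume $0<t\le2\sqrt\nu$. Lemma 2 with $\epsilon=1$ and Lemma 3 give absolute constants $C_1,C_2$ such that the probability is at most $C_1\bar\Phi(t')$, where $t'=t/\sqrt{1+C_2/\nu}$.

We have $t^2-t'^2\le4C_2$. Since $\nu\ge1/2$, we also have $t/t'\le\sqrt{1+2C_2}$. The function $xe^{x^2/2}\bar\Phi(x)$ is increasing for $x>0$, so

$$\bar\Phi(t')\le\sqrt{1+2C_2}\;e^{2C_2}\,\bar\Phi(t).$$

**Part (b).** Let $\mathsf B$ be a standard Brownian motion, and put $\Gamma=\max_{0\le s\le1}(\mathsf B_s+\sqrt{1-s})$.

*Claim 1. For each fixed $t$,*

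$$\limsup_{k\to\infty}\ \sup\ \mathbf P\{F(Z)-\mathbf EF(Y)\ge t\sqrt\nu\}\le\mathbf P\{\Gamma\ge t\},$$

*where the supremum is over all $m,u$ with $\min(m,u)=k$ and all 1-Lipschitz $F$.*

Fix $\epsilon>0$ and take the martingale of Lemma 2. Skorokhod's embedding realizes a bounded centered variable $\xi$ as Brownian motion at a stopping time with mean $\mathbf E\xi^2$ and second moment $O(\mathbf E\xi^4)$ (see Hall & Heyde, 1980, Appendix I). Apply it successively to the conditional laws of the increments of $M/\sqrt\nu$. After each step, generate the next draw from its conditional law given the past and the increment.

This gives $M/\sqrt\nu=\mathsf B_T$, where $T-(\Sigma-\mathcal D)/\nu$ is a sum of martingale differences with second moment $O(\Sigma/\nu^2)$. Since $\Sigma\le\nu+K_\epsilon$,

$$0\le\mathcal D/\nu\le1-T+o(1),$$

where $o(1)$ tends to zero in probability as $k\to\infty$, uniformly in $F$ and $w$. Put $s=\min(T,1)$. By Lemma 2 and the continuity of Brownian paths,

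$$\frac{F(Z)-\mathbf EF(Y)}{\sqrt\nu}\le\mathsf B_s+(1+\epsilon)\sqrt{1-s}+o(1)\le\Gamma+\epsilon+o(1).$$

The upper limit is thus at most $\mathbf P\{\Gamma\ge t-2\epsilon\}$. Letting $\epsilon\to0$ proves the claim.

*Claim 2. For $t\ge3$, $\ \mathbf P\{\Gamma\ge t\}\le0.95\,e^{-t^2/2}$.*

We have $\sqrt{1-s}\le\frac3{4t}+\frac t3(1-s)$. So if $\Gamma\ge t$, then $\mathsf B$ reaches the line $\alpha+\beta s$ by time one, where $\alpha=\frac{2t}3-\frac3{4t}$ and $\beta=\frac t3$. Let $\varphi$ be the standard Gaussian density, and let $\mathsf m=\bar\Phi/\varphi$ be the Mills ratio, which is decreasing. By the Bachelier–Lévy formula, the crossing probability is

$$\bar\Phi(\alpha+\beta)+e^{-2\alpha\beta}\bar\Phi(\alpha-\beta)=\varphi(\alpha+\beta)\,\big[\mathsf m(\alpha+\beta)+\mathsf m(\alpha-\beta)\big].$$

For $t\ge3$ we have $\alpha+\beta\ge2.75$ and $\alpha-\beta\ge0.75$. Furthermore,

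$$\mathsf m(2.75)<\frac1{2.75}<0.364,\qquad\mathsf m(0.75)<0.753,\qquad\varphi(\alpha+\beta)\le e^{3/4}\varphi(t)<0.845\,e^{-t^2/2}.$$

The claim follows because $0.845\cdot1.117<0.95$.

To finish, choose a finite grid $3=t_0<\dots<t_p$ with $t_p\ge C/\sqrt{2\pi}$ and $e^{(t_{j+1}^2-t_j^2)/2}\le1.04$. By the two claims, there is an absolute $k_0$ such that for $k\ge k_0$ the tail probability at each $t_j$ is at most $0.96\,e^{-t_j^2/2}$. By monotonicity, it is then at most $e^{-t^2/2}$ on all of $[3,t_p]$. For $t\ge t_p$, part (a) gives $C\bar\Phi(t)\le e^{-t^2/2}$. $\square$
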